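# How Many Probe Points Does Kernel-based Screening of Excursion Sets Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

HSIC indices of a random subset of $[0,1]^d$, $d\ge2$, are estimated by checking which of $m$ random points, or probes, belong to each simulated set. The existing guarantee for this estimator requires $m\to\infty$. We study how small $m$ can be when inputs are screened one at a time and the sets belong to a family with $q$ shape parameters.

Our main result is a lower bound. If the family is semialgebraic and $md<q$, there is a model whose output reveals whether an input exceeds its median, although the $m$ answers are exactly independent of that input. For smooth families satisfying two nondegeneracy conditions, $md<q$ forces a superpolynomial number of runs.

The bound is attained: on small parameter balls, generically perturbed polynomial constraints need exactly $\lceil q/d\rceil$ probes. When the boundaries are regular, twice that number gives a polynomial sample size, and an example shows that the factor two cannot be lowered in general. For the class of all constraints of degree at most $D\ge2$, with unrestricted coefficients and $q=\binom{D+d}{d}-1$, the number of probes needed lies between $q/d$ and $2q/d+2D+d$.

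## 1 Introduction

When a constraint depends on uncertain inputs, its feasible region is a random set. Such a set is rarely observed in full, because a call to the simulator only tells whether one point is feasible. A sensitivity analysis therefore has two sample sizes: the number $n$ of input draws, or runs, and the number $m$ of points probed in each run.

Fellmann et al. (2023) extend the sensitivity indices based on the Hilbert-Schmidt Independence Criterion (HSIC; Gretton et al. 2005, da Veiga 2021) to this setting. They prove that a kernel built on the symmetric difference is characteristic, which justifies screening by independence tests. Their estimator has quadratic risk $O(1/n+1/m)$, and their experiments use $m=n$. For fixed $m$, however, it estimates the HSIC of a different kernel. We ask for which $m$ this second kernel is still characteristic on the sets that the model can produce.

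For sets in dimension $d$ with $q$ shape parameters, the answer is governed by $q/d$:

- With fewer than $q/d$ probes, the kernel fails to be characteristic on every semialgebraic family. On smooth families satisfying the conditions of Definition 3.1, screening has superpolynomial cost.
- If $r$ tangent planes to the boundary identify the set, then $r$ probes suffice in the analytic case, and $2r$ probes give polynomial cost in the regular case. Locally and generically, $r=\lceil q/d\rceil$.

The closest question we know of is that of Artstein and Shapira (2021), who ask when samples drawn from the values of a random set determine its law. Lower bounds for HSIC estimation (Kalinke and Szabó 2024, Cribeiro-Ramallo et al. 2026) concern fully observed outputs, so they constrain $n$ and not $m$. Chamanian et al. (2026) replace the probes by finite element quadrature when the whole field is available. For hypographs that are linear in the parameters, our question reduces to the density of ridge functions (Lin and Pinkus 1993). We know of no earlier bound of order $q/d$ for general nonlinear families.

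Several of our tools come from other areas. The lower bound adapts the complex powers of Bernstein (1972) and the elimination by dimension counting of Lipshitz (1988) and Zeilberger (1990). Oaku (2013) applies such methods to integrals over semialgebraic domains. The smooth case is in the spirit of the instability results of Koch et al. (2021). The analytic upper bound follows the method of Boman and Quinto (1987), through a support theorem of Mazzucchelli et al. (2023). The factor two parallels the comparison of maximal and generic ranks by Blekherman and Teitler (2015).

Section 2 describes the kernel that is actually estimated. Section 3 gives the lower and upper bounds, and Section 4 treats three test cases. All proofs are in the appendix.

## 2 HSIC with finitely many probes

### 2.1 The estimated kernel

Let $\mathcal X=[0,1]^d$ with $d\ge2$, let $\lambda$ be the Lebesgue measure, and put $\delta(\gamma,\gamma')=\lambda(\gamma\Delta\gamma')$. The kernel of Fellmann et al. (2023) is $k_{set}=e^{-L\delta}$, where we keep $L=1/(2\sigma^2)$ fixed. It is estimated from independent uniform probes $X_1,\dots,X_m$ by
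$$\widehat k(\gamma,\gamma')=\exp\Big(-\frac Lm\sum_{k=1}^m\mathbf 1_{\gamma\Delta\gamma'}(X_k)\Big).$$
The mean of this estimate is the kernel
$$k_m=\big(1-(1-e^{-L/m})\,\delta\big)^m.$$

A *family* $\mathcal F=\{\gamma_\theta:\theta\in\Theta\}$ is indexed by a Borel subset $\Theta$ of a Euclidean space. We require that $\{(x,\theta):x\in\gamma_\theta\}$ is Borel and that $\delta(\gamma_\theta,\gamma_{\theta'})>0$ for $\theta\ne\theta'$. The *trace* of $\gamma$ on $\mathbf x\in\mathcal X^m$ is $\gamma(\mathbf x)=(\mathbf 1_\gamma(x_k))_{k\le m}$. For a finite signed measure $\mu$ on $\Theta$, define
$$\|\mu\|_k^2=\iint k(\gamma_\theta,\gamma_{\theta'})\,d\mu\,d\mu,\qquad T_m(\mu)=\int_{\mathcal X^m}\sum_{e\in\{0,1\}^m}\big|\mu\{\theta:\gamma_\theta(\mathbf x)=e\}\big|\,d\mathbf x .$$

**Lemma 2.1.** *The quantity $T_m(\mu)$ is nondecreasing in $m$. For some $c=c(m,L)>0$,*
$$cT_m(\mu)^2\le\|\mu\|_{k_m}^2\le|\mu|(\Theta)\,T_m(\mu),\qquad cT_m(\mu)^2\le\|\mu\|_{k_{set}}^2 .$$

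Thus $k_m$ is characteristic on $\mathcal F$ if and only if $T_m(\mu)=0$ implies $\mu=0$. This property does not depend on the bandwidth.

**Definition 2.1.** The *probe number* $m^*(\mathcal F)$ is the least $m\ge1$ for which $k_m$ is characteristic on $\mathcal F$.

### 2.2 The cost of screening

A *model* with values in $\mathcal F$ is a random set $\Gamma=\gamma_{\theta(\mathbf U)}$. Here $\theta(\cdot)$ is any measurable map and $\mathbf U$ is uniform on $[0,1]^p$, with $p\ge2$. We screen $U_1$ with the Sobolev kernel of order one, which can be written as
$$K_{Sob}(u,u')=1+\int_0^1(\mathbf 1_{u\le t}-t)(\mathbf 1_{u'\le t}-t)\,dt.$$
For an output kernel $k$, Fubini's theorem gives
$$\operatorname{HSIC}_k(U_1,\Gamma)=\int_0^1\|\mu_t\|_k^2\,dt,\qquad \mu_t(B)=\mathbb E\big[(\mathbf 1_{U_1\le t}-t)\mathbf 1_{\theta(\mathbf U)\in B}\big].\tag{1}$$
We omit the subscript when $k=k_{set}$.

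Consider $n$ independent runs, each probed at $m$ independent uniform points. The probes are independent of the inputs and may be shared between runs in any way. A test observes the values of $U_1$, the probes and the traces. This covers the shared-probe test of Fellmann et al. (2023).

**Definition 2.2.** We denote by $n_m(\varepsilon)\le\infty$ the least $n$ for which some such design and test distinguish $\operatorname{HSIC}(U_1,\Gamma)=0$ from $\operatorname{HSIC}(U_1,\Gamma)\ge\varepsilon$. Both error probabilities must be at most $1/4$ for all models with values in $\mathcal F$.

For upper bounds, we group the runs into disjoint pairs, draw fresh probes for each pair, and average $(K_{Sob}-1)\widehat k$ over the pairs. This *paired estimator* is unbiased for $\operatorname{HSIC}_{k_m}$, with variance at most $1/\lfloor n/2\rfloor$. By (1), it gives a consistent independence test whenever $m\ge m^*(\mathcal F)$. For lower bounds, we use the following reduction.

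**Lemma 2.2.** *Let $\mu=\mu_+-\mu_-$ be a difference of probability measures on $\Theta$. Consider the model that uses $U_2$ to draw $\theta$ from $\mu_+$ when $U_1\le1/2$, and from $\mu_-$ otherwise. Then $\operatorname{HSIC}(U_1,\Gamma)=\|\mu\|^2_{k_{set}}/48$, and*
$$n_m(\varepsilon)\ge 2/T_m(\mu)\quad\text{for }0<\varepsilon\le\|\mu\|^2_{k_{set}}/48 .$$

## 3 The number of probes needed for screening

### 3.1 Families of excursion sets

In this section, $\Theta$ is a closed ball of positive radius in $\mathbb R^q$.

**Definition 3.1.** The family $\mathcal F$ is:

- *semialgebraic* if $\{(x,\theta):x\in\gamma_\theta\}$ is a finite Boolean combination of polynomial inequalities;
- *regular* if $\gamma_\theta=\{x\in\mathcal X:g(x,\theta)\le0\}$, where $g$ is $C^\infty$ near $\mathcal X\times\Theta$ and $\nabla_xg\ne0$ wherever $g=0$;
- *$r$-tangent* if there are boxes $Y_k\times I_k\subset\mathcal X$, $k\le r$, and interior points $y_k^0$ of $Y_k\subset\mathbb R^{d-1}$ with the following two properties.
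  1. In box $k$, every $\gamma_\theta$ is the hypograph $\{t\le f_k(y,\theta)\}$, where $f_k$ is $C^\infty$ near $Y_k\times\Theta$ and takes values in the interior of $I_k$.
  2. At $\mathbf y=\mathbf y^0$, the map $J_{\mathbf y}(\theta)=\big(f_k(y_k,\theta),\nabla_yf_k(y_k,\theta)\big)_{k\le r}\in\mathbb R^{rd}$ is injective on $\Theta$, with injective differential.

The boxes may overlap, and the coordinates may be permuted or reflected in each of them. Being $r$-tangent means that $r$ boundary points, together with their tangent planes, identify the set. It implies that $rd\ge q$ and that distinct parameters give distinct sets.

### 3.2 A lower bound

**Theorem 3.1.** *Assume that $md<q$.*

*i. If $\mathcal F$ is semialgebraic, there are mutually singular probability measures $\mu_\pm$ on $\Theta$, both with densities, such that $T_m(\mu_+-\mu_-)=0$. Consequently $n_m(\varepsilon)=\infty$ for small $\varepsilon$, and*
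$$m^*(\mathcal F)\ge\lceil q/d\rceil.$$

*ii. If $\mathcal F$ is regular and $r$-tangent for some $r$, then for every $A>0$ we have $n_m(\varepsilon)\ge\varepsilon^{-A}$ for small $\varepsilon$.*

*iii. If, in addition to the assumptions of ii, $g$ is real analytic, then there is $a>0$ such that $n_m(\varepsilon)\ge\exp(\varepsilon^{-a})$ for small $\varepsilon$.*

In case i, the model of Lemma 2.2 has an output that determines almost surely whether $U_1\le1/2$. Yet for every $n$, the data have exactly the same law as under a model in which $U_1$ plays no role. No change of kernel or bandwidth can repair this.

All three statements rest on one algebraic fact. In the applications, its variable $z$ lists the $md$ coordinates of the probes.

**Lemma 3.1.** *Let $0\le v<q$, let $B\subset\mathbb R^q$ be a ball, and let $G_1,\dots,G_\ell$ be real polynomials on $\mathbb R^v\times\mathbb R^q$ of degree at most $D$, with $\ell,D\ge1$. There is a nonzero polynomial $\rho$ on $\mathbb R^q$, of degree at most $C_q\,\ell D^{2q}$, such that $\int_B\rho=0$ and*
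$$\int_B\mathbf 1_E(z,\theta)\rho(\theta)\,d\theta=0$$
*for every $z\in\mathbb R^v$, every $j$, and every union $E$ of connected components of $\{G_j\ne0\}$.*

### 3.3 Matching upper bounds

Let $W(\mu)$ be the supremum of $\int b\,d\mu$ over the $1$-Lipschitz functions $b:\Theta\to[-1,1]$. Two nearby probes can simulate a derivative of the boundary, which leads to the following inequality.

**Lemma 3.2.** *If $\mathcal F$ is $r$-tangent, there are $C$ and $\alpha\in(0,1)$ such that $W(\mu)\le CT_{2r}(\mu)^\alpha$ whenever $|\mu|(\Theta)\le2$.*

**Theorem 3.2.** *Assume that $\mathcal F$ is $r$-tangent.*

*i. If the functions $f_k$ are real analytic, then $m^*(\mathcal F)\le r$.*

*ii. If $\mathcal F$ is regular and $m\ge2r$, there are $c,A>0$ such that $\operatorname{HSIC}_{k_m}\ge c\operatorname{HSIC}^A$ for every model. Hence $n_m(\varepsilon)=O(\varepsilon^{-2A})$.*

Together, the two theorems give the exact local probe number of a generic polynomial constraint.

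**Corollary 3.1.** *Let $g(x,\theta)$ be a polynomial such that $g(\cdot,0)$ has a zero with nonzero gradient in the interior of $\mathcal X$. Put $r=\lceil q/d\rceil$. For almost every choice of polynomials $P_1,\dots,P_q$ of degree at most $2r-1$, the sets*
$$\gamma_\theta=\Big\{x\in\mathcal X:g(x,\theta)+\sum_i\theta_iP_i(x)\le0\Big\}$$
*satisfy $m^*=\lceil q/d\rceil$ on every sufficiently small ball centred at $0$.*

## 4 Three test cases

### 4.1 Excursion sets of polynomial constraints

Let $\mathcal P_D$ be the class of all sets $\gamma_P=\{x\in\mathcal X:P(x)\le0\}$ with $\deg P\le D$, up to null sets. It contains the excursion sets of every constraint $g(x,u)$ of degree at most $D$ in $x$, whatever its dependence on $u$. Positive multiples of $P$ define the same set, so the number of parameters is
$$q=\binom{D+d}{d}-1.$$
The *local family at $P_0$* consists of the sets $\gamma_{P_0+\theta}$, with $\theta$ in a sufficiently small ball centred at $0$ in a complement of $\mathbb RP_0$.

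**Theorem 4.1.** *Let $P_0$ have degree $D$ and change sign in the interior of $\mathcal X$.*

*i. If $D\ge3$ and $P_0$ lies outside a certain proper algebraic set, the local family has $m^*=\lceil q/d\rceil$.*

*ii. If $D=2$ and the symmetric $(d+1)\times(d+1)$ matrix of $P_0$ is invertible, the local family has $m^*=d+1$.*

Quadrics thus need more probes than the parameter count suggests. The next result makes no smallness or genericity assumption.

**Theorem 4.2.** *For all $d,D\ge2$,*
$$\frac qd\le m^*(\mathcal P_D)\le\frac{2q}d+2D+d .$$

For comparison, the interpolation lemma of Smolensky (1997) gives the Vapnik-Chervonenkis bound $q+1$. That bound is better in the plane, but it misses the division by $d$.

The table shows the values for $d=12$, the design dimension of the industrial example of Fellmann et al. (2023).

| $D$ | $q$ | Local probe number | Upper bound on $m^*(\mathcal P_D)$ |
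|---|---|---|---|
| 2 | 90 | 13 | 31 |
| 3 | 454 | 38 | 93 |
| 4 | 1819 | 152 | 323 |

In this dimension, the paired test with $m=100$ is consistent for every cubic constraint. For some quartic constraint, no test of Section 2.2 with $m=100$ can detect an influential input.

### 4.2 A response surface that needs the factor two

Write $x=(y,t)$ with $y\in[0,1]^{d-1}$. Let $\gamma_\theta$ be the hypograph of
$$f(y,\theta)=\tfrac12+P_1(y_1)+\sum_{j=2}^{d-1}y_jP_j(y_1),\qquad \deg P_1<2r,\quad\deg P_j<r\ \ (j\ge2).$$
The vector $\theta$ of the $q=rd$ coefficients ranges over a ball centred at $0$, small enough that $0<f<1$.

**Proposition 4.1.** *This family is regular and $r$-tangent, and $m^*=r$. The cost $n_m(\varepsilon)$ is polynomially bounded in $1/\varepsilon$ if and only if $m\ge2r$.*

Both thresholds of Theorem 3.2 are therefore sharp for every $d\ge2$ and $r\ge1$.

### 4.3 A transcendental response surface

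Let $\kappa_1,\dots,\kappa_q$ be real numbers that are linearly independent over $\mathbb Q$. Take the hypographs of $f(y,\theta)=\frac12+\sum_i\theta_ie^{\kappa_iy_1}$, again on a small ball.

**Proposition 4.2.** *This family is regular, analytic and $q$-tangent, and $m^*=1$.*

Hence Theorem 3.1.i does not extend to analytic families. Here one probe gives consistency, but for $q>d$ it requires $\exp(\varepsilon^{-a})$ runs, by Theorem 3.1.iii.

## 5 Conclusion

On the families considered here, screening can be consistent with a number of probes that does not grow with the number of runs. On a semialgebraic family this number is at least $q/d$, and generic polynomial constraints attain the bound locally. A polynomial sample size can require twice as many probes.

We have not determined $m^*(\mathcal P_D)$ within the range of Theorem 4.2, nor optimized the exponents in the sample size bounds. Our results concern first-order screening and do not bound the effect of a small $m$ on ranking.

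## 6 Appendix: Proofs

The positive constants $c$ and $C$ may change from line to line. They may depend on the family, on $m$ and on $L$, but never on the measure $\mu$.

### 6.1 Proof of Lemma 2.1

Summing over the last bit of the trace shows that $T_m\le T_{m+1}$. Two sets have the same trace on $j$ uniform points with probability $(1-\delta)^j$. Therefore
$$Q_j:=\iint(1-\delta)^j\,d\mu\,d\mu=\int_{\mathcal X^j}\sum_e\mu\{\gamma_\theta(\mathbf x)=e\}^2\,d\mathbf x .$$
It follows that $2^{-j}T_j^2\le Q_j\le|\mu|(\Theta)T_j$, where the first inequality is Cauchy-Schwarz. With $a=1-e^{-L/m}$, expanding both kernels in powers of $1-\delta$ gives
$$\|\mu\|_{k_m}^2=\sum_{j=0}^m\binom mj a^j(1-a)^{m-j}Q_j,\qquad\|\mu\|^2_{k_{set}}=e^{-L}\sum_{j\ge0}\frac{L^j}{j!}Q_j .$$
The three inequalities follow. ∎

### 6.2 Proof of Lemma 2.2

In this model, $\mu_t=\frac12\min(t,1-t)\,\mu$, so (1) gives the value of the HSIC.

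Compare it with the null model that always draws $\theta$ from $(\mu_++\mu_-)/2$. Given the probes and the values of $U_1$, the runs are independent in both models. For a run probed at $\mathbf x$, the two laws of the trace are at total variation distance $\frac14\sum_e|\mu\{\gamma_\theta(\mathbf x)=e\}|$. Summing over the runs and averaging, the laws of the data are at distance at most $nT_m(\mu)/4$. A test with both errors at most $1/4$ requires a distance of at least $1/2$. ∎

### 6.3 Proof of Lemma 3.1

By an affine change of variables, we may assume that $B$ is the unit ball. Discard the zero polynomials and add $G_0=1$. The conclusion for $G_0$ will give $\int_B\rho=0$. Put
$$N=(q!)^2(\ell+1)(3D)^{2q-1}+1 .$$

*Step 1: a differential equation that does not involve $z$.* On $\{G\ne0\}$, for any polynomial $b$,
$$\partial_{\theta_i}\big(bG^{-k}|G|^s\big)=\big(G\,\partial_{\theta_i}b+(s-k)\,b\,\partial_{\theta_i}G\big)G^{-k-1}|G|^s .$$
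By induction, for multi-indices with $|\alpha|,|\beta|\le N$,
$$\theta^\beta\partial_\theta^\alpha|G_j|^s=a_{j\alpha\beta}(s,z,\theta)\,G_j^{-N}|G_j|^s .$$
Here $a_{j\alpha\beta}$ is a polynomial whose degree in $(z,\theta)$ is at most $N(D+1)$.

Consider the identities $\sum_{\alpha,\beta}c_{\alpha\beta}\,a_{j\alpha\beta}=0$, one for each $j$, as a linear system over the field $\mathbb R(s)$. It has $\binom{N+q}q^2\ge N^{2q}/(q!)^2$ unknowns. Since $v+q\le2q-1$, it has at most $(\ell+1)(3ND)^{2q-1}$ equations. By the choice of $N$, there is a nonzero solution.

After clearing denominators and dividing by a power of $s$, the $c_{\alpha\beta}$ are polynomials in $s$ that do not all vanish at $0$. The operator
$$\Lambda_s=\sum_{\alpha,\beta}c_{\alpha\beta}(s)\,\theta^\beta\partial_\theta^\alpha$$
then annihilates every $|G_j|^s$ on $\{G_j\ne0\}$, and $\Lambda_0\ne0$.

*Step 2: passing to indicator functions.* Fix $j$, $E$ and $z$, and put $F_s(\theta)=\mathbf 1_E|G_j|^s$. Where $G_j\ne0$, the factor $\mathbf 1_E$ is locally constant, and the derivatives of $F_s$ of order $k$ are $O(|G_j|^{s-k})$ on bounded sets. Hence for real $s>N$, the function $F_s$ is $C^N$ on $\mathbb R^q$, and its derivatives of order at most $N$ vanish where $G_j=0$. Thus $\Lambda_sF_s=0$ everywhere.

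Let $\Lambda_s^*$ be the formal transpose. For every $C^N$ function $\varphi$ supported in the closed unit ball,
$$\int_BF_s\,\Lambda_s^*\varphi\,d\theta=0\qquad(s>N).$$
The left side is holomorphic for $\operatorname{Re}s>0$, so it vanishes on that half-plane. Letting $s\downarrow0$, dominated convergence gives $\int_B\mathbf 1_E\,\Lambda_0^*\varphi=0$.

*Step 3: the polynomial.* Take $\varphi=(1-|\theta|^2)_+^{N+1}\pi(\theta)$, where $\pi$ is a polynomial of degree at most $N$. On $B$, the function $\rho=\Lambda_0^*\varphi$ is a polynomial of degree at most $4N+2$. Choose an interior point at which some coefficient of $\Lambda_0^*$ is nonzero. Through $\pi$, we can prescribe all derivatives of $\varphi$ of order at most $N$ at this point. Some choice of $\pi$ therefore gives $\rho\ne0$. ∎

### 6.4 Proof of Lemma 3.2

*Step 1: from traces to heights.* Place $j$ probes $(y_l,t_l)$ in the boxes, allowing several in one box. Let $h_l(\theta)$ be the height of the boundary above $y_l$. Let $H(y_1,\dots,y_j)$ be the integral of $\sum_e|\mu\{\gamma_\theta(\mathbf x)=e\}|$ over $t_1,\dots,t_j$, so that $\int H\le T_j(\mu)$.

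For $h$ in an interval $I$ with left endpoint $t_0$,
$$e^{i\tau h}=\int_I\Big(\frac{e^{i\tau t_0}}{|I|}+i\tau e^{i\tau t}\,\mathbf 1_{t\le h}\Big)dt .$$
In a product of $j$ such identities, the integrand depends on $\theta$ only through the trace. Hence
$$\Big|\int e^{i\sum_l\tau_lh_l(\theta)}\,d\mu(\theta)\Big|\le C(1+|\tau|)^jH(y_1,\dots,y_j).\tag{2}$$

*Step 2: from heights to tangent planes.* Embeddings of a compact ball are stable under small $C^1$ perturbations. We can therefore choose $c_0\in(0,1)$ such that $J_{\mathbf y}$ is uniformly bi-Lipschitz for $\mathbf y$ in $\mathcal N=\{\max_k|y_k-y_k^0|\le c_0\}$. We also require that $Y_k$ contains the ball of radius $3c_0$ around $y_k^0$.

Let $R\ge1$ and $0<s\le c_0/R$, and let $\xi=(\tau_k,\omega_k)_{k\le r}\in\mathbb R^{rd}$ satisfy $|\xi|\le R$. If $|y_k'-y_k-s\omega_k|\le s^2$ for all $k$, Taylor's formula gives
$$\xi\cdot J_{\mathbf y}(\theta)=\sum_k\Big(\tau_kf_k(y_k,\theta)+\frac{f_k(y_k',\theta)-f_k(y_k,\theta)}s\Big)+O(sR^2).$$
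The sum is a combination of $2r$ heights with coefficients $O(1/s)$. Apply (2), average over the admissible $\mathbf y'$, which fill a volume $cs^{2r(d-1)}$, and integrate over $\mathbf y$. With $\widehat\mu_{\mathbf y}(\xi)=\int e^{i\xi\cdot J_{\mathbf y}}d\mu$, we obtain
$$\int_{\mathcal N}|\widehat\mu_{\mathbf y}(\xi)|\,d\mathbf y\le C\big(sR^2+s^{-2rd}\,T_{2r}(\mu)\big).$$

*Step 3: Lipschitz functions.* Every $b$ in the definition of $W$ can be written as $b_{\mathbf y}\circ J_{\mathbf y}$, where $b_{\mathbf y}$ is $C$-Lipschitz and supported in a fixed ball of $\mathbb R^{rd}$. Convolve $b_{\mathbf y}$ with $R^{rd}\chi(R\,\cdot)$, where $\chi$ is a Schwartz function of integral one whose Fourier transform is supported in the unit ball. This changes $b_{\mathbf y}$ by at most $C/R$, so Fourier inversion gives
$$\Big|\int b\,d\mu\Big|\le\frac CR+C\int_{|\xi|\le R}|\widehat\mu_{\mathbf y}(\xi)|\,d\xi .$$
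Integrate over $\mathcal N$ and take $s=c_0R^{-rd-3}$. With $\beta=rd+2rd(rd+3)$, this yields
$$W(\mu)\le C\big(R^{-1}+R^\beta T_{2r}(\mu)\big)\quad\text{for all }R\ge1.$$
Optimizing over $R$ proves the lemma with $\alpha=1/(\beta+1)$. ∎

### 6.5 Proof of Theorem 3.1

*Proof of i.* Let $g_1,\dots,g_l$ be nonzero polynomials whose signs determine whether $x\in\gamma_\theta$, and put $G(\mathbf x,\theta)=\prod_{k,i}g_i(x_k,\theta)$. These signs, and hence the trace, are constant on each component of $\{G\ne0\}$. For almost every $\mathbf x$, the zero set of $G(\mathbf x,\cdot)$ is null.

Lemma 3.1 with $v=md$ and $B=\Theta$ therefore gives $\rho\ne0$ with $\int_\Theta\rho=0$ and $T_m(\rho\,d\theta)=0$. Take for $\mu_\pm$ the normalized positive and negative parts of $\rho\,d\theta$. Since $k_{set}$ is characteristic (Fellmann et al. 2023), we have $\|\mu_+-\mu_-\|_{k_{set}}>0$, and Lemma 2.2 applies.

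*Common construction for ii and iii.* Regularity and compactness give, for all $\eta>0$,
$$\sup_{\theta\in\Theta}\lambda\{x\in\mathcal X:|g(x,\theta)|\le\eta\}\le C\eta .\tag{3}$$
Divide $\mathcal X$ into cubes of small side $h$, and let $B\subset\Theta$ be the concentric ball of radius $h$. For each cube $S$, let $g_S$ be the Taylor polynomial of degree $j\ge1$ of $g$ at the centre of $S\times B$. Let $\eta>0$ bound $|g-g_S|$ on $S\times B$ for all $S$.

Apply Lemma 3.1 to the $h^{-md}$ polynomials $\prod_{k\le m}g_{S_k}(x_k,\theta)$. We obtain $\rho$ of degree at most $N=Ch^{-md}j^{2q}$. Normalize it so that $\int_B|\rho|=2$. Then $\mu=\mathbf 1_B\,\rho\,d\theta$ is a difference of probability measures.

For $x_k\in S_k$, every strict sign pattern of $(g_{S_k}(x_k,\cdot))_k$ has $\mu$-measure zero. This pattern agrees with the trace unless $|g(x_k,\theta)|\le\eta$ for some $k$. By (3) and Fubini's theorem,
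$$T_m(\mu)\le C\eta.\tag{4}$$

We now bound $\mu$ from below. Put $M=\max_B|\rho|$, and note that $Mh^q\ge c$. The Markov inequality on a ball (Kellogg 1928) states that $|\nabla\rho|\le N^2M/h$ on $B$. Thus $|\rho|\ge M/2$ on a subset of $B$ of volume at least $c(h/N^2)^q$. The function $h\rho/(N^2M)$ extends from $B$ to a $1$-Lipschitz function on $\Theta$ bounded by $1$. Hence
$$W(\mu)\ge\frac h{N^2M}\int_B\rho^2\ge c\,hN^{-2q-2}.$$
By Lemmas 2.1 and 3.2,
$$\|\mu\|^2_{k_{set}}\ge cW(\mu)^{2/\alpha}\ge c\,(h/j)^\kappa,\tag{5}$$
where $c$ and $\kappa$ depend on neither $h$ nor $j$.

*Proof of ii.* Fix $j$ and take $\eta=C_jh^{j+1}$. Given a small $\varepsilon$, choose $h$ of order $\varepsilon^{1/\kappa}$ such that the right side of (5) is at least $48\varepsilon$. Lemma 2.2 and (4) give $n_m(\varepsilon)\ge c_j\varepsilon^{-(j+1)/\kappa}$, and $j$ is arbitrary.

*Proof of iii.* Now $g$ extends holomorphically to a complex neighbourhood of $\mathcal X\times\Theta$. For a fixed small $h$, the Cauchy estimates allow $\eta=C2^{-j}$ for all $j$. Choose $j$ of order $\varepsilon^{-1/\kappa}$ such that the right side of (5) is at least $48\varepsilon$. Then $n_m(\varepsilon)\ge c2^j$, which proves the claim for any $a<1/\kappa$. ∎

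### 6.6 Proof of Theorem 3.2

*Proof of i.* We use the following case of Theorem 1.8 of Mazzucchelli et al. (2023). The codimension is one, and the analytic weight is chosen so that their transform is an image distribution.

> Let $\Omega$ be an open subset of a Euclidean space of dimension at least two. Let $b(w,z)$ be real analytic for $w\in\Omega$ and $z$ near $z_0$, with $\nabla_wb\ne0$. Assume that for each such $z$, the map $w\mapsto(b,\nabla_zb)$ is injective, with injective differential. Let $\nu$ be a compactly supported distribution on $\Omega$ whose image under $b(\cdot,z)$ is zero for all such $z$. If $\nu$ vanishes on $\{b(\cdot,z_0)>b(w_0,z_0)\}$, then it vanishes near $w_0$.

Suppose that $T_r(\mu)=0$ and $\mu\ne0$. By (2), the image of $\mu$ under $\theta\mapsto(f_k(y_k,\theta))_{k\le r}$ is zero for almost every $\mathbf y$. Its Fourier transform is continuous in $\mathbf y$, so the image is zero for all $\mathbf y$ near $\mathbf y^0$.

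Let $\Theta'$ be an open neighbourhood of $\Theta$ on which $J_{\mathbf y}$ is an injective immersion for all $\mathbf y$ near $\mathbf y^0$. On $\Omega=\Theta'\times\mathbb R$, with $w=(\theta,s)$ and $z=(\mathbf y,\tau)$, put
$$b(w,z)=s+\sum_k\tau_kf_k(y_k,\theta),\qquad z_0=(\mathbf y^0,1,\dots,1).$$
Let $\nu$ be the copy of $\mu$ on $\{s=0\}$. Its images under $b(\cdot,z)$ vanish.

We have $\partial_sb=1$, and $\nabla_zb$ equals $J_{\mathbf y}(\theta)$ up to the order of the coordinates and the nonzero factors $\tau_k$. The assumptions of the quoted theorem therefore hold. Let $w_0$ maximize $b(\cdot,z_0)$ on the support of $\nu$. Then $\nu$ vanishes near $w_0$, which is a contradiction.

*Proof of ii.* By (3), $\delta(\gamma_\theta,\gamma_{\theta'})\le C|\theta-\theta'|$. If $|\mu|(\Theta)\le2$, the function $\theta\mapsto\int k_{set}(\gamma_\theta,\gamma_{\theta'})\,d\mu(\theta')$ is thus bounded by $2$ and $C$-Lipschitz. Lemmas 3.2 and 2.1 give
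$$\|\mu\|_{k_{set}}^2\le CW(\mu)\le CT_m(\mu)^\alpha\le C\|\mu\|_{k_m}^\alpha .$$
Apply this to each $\mu_t$ in (1). Jensen's inequality yields $\operatorname{HSIC}\le C\operatorname{HSIC}_{k_m}^{\alpha/2}$, which is the claim with $A=2/\alpha$. Finally, reject independence when the paired estimator exceeds $c\varepsilon^A/2$. Chebyshev's inequality gives the bound on $n_m(\varepsilon)$. ∎

### 6.7 Proof of Corollary 3.1

Call a zero of a function *regular* if the gradient does not vanish there. We say that a function $Q$ is *tangent* to a hypersurface at a smooth point $x$ if $Q(x)=0$ and $dQ(x)$ vanishes on the tangent plane. We first prove a criterion that is also used in the next proof.

> Let $g$ be real analytic, and let $x_1,\dots,x_r$ be regular zeros of $g(\cdot,0)$ in the interior of $\mathcal X$. Suppose that for no $v\ne0$ is $v\cdot\nabla_\theta g(\cdot,0)$ tangent to $\{g(\cdot,0)=0\}$ at all the $x_k$. Then on small balls centred at $0$, the family is $r$-tangent with analytic $f_k$.

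Indeed, the implicit function theorem provides the boxes and the functions $f_k$. Along the boundary, $v\cdot\nabla_\theta f_k=-v\cdot\nabla_\theta g/\partial_tg$. The hypothesis thus says that $J_{\mathbf y^0}$ has injective differential at $0$, so it embeds small balls.

Now fix $r$ distinct interior regular zeros of $g(\cdot,0)$. The perturbation does not change $g(\cdot,0)$, and the criterion asks that an $rd\times q$ matrix have rank $q$. Polynomials of degree at most $2r-1$ can take arbitrary values and gradients at $r$ distinct points. This matrix is therefore a surjective affine function of $(P_1,\dots,P_q)$. Since $rd\ge q$, it has rank $q$ almost everywhere. Theorems 3.1.i and 3.2.i complete the proof. ∎

### 6.8 Proof of Theorem 4.1

Call a nonzero real polynomial $P$ *reduced* if it is squarefree and each of its real irreducible factors changes sign in the interior of $\mathcal X$. Let $\Sigma_P$ be its set of regular zeros in that interior, and let $V_P$ be its complex zero set.

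If $P$ is reduced, then $\Sigma_P$ is Zariski dense in $V_P$. Indeed, a sign change forces the interior zeros of each factor to have dimension $d-1$, so they contain an open piece of $\Sigma_P$. The factor is then irreducible over $\mathbb C$, because a product of two conjugate factors has only singular real zeros. By complexification, a polynomial that vanishes on this piece vanishes on the whole complex zero set of the factor.

A tuple of regular points of $V_P$ is *rigid* if the scalar multiples of $P$ are the only polynomials of degree at most $\deg P$ that are tangent to $V_P$ at all of them. Rigidity is a maximal rank condition, hence Zariski open. For reduced $P$, we conclude:
$$\text{if a rigid complex $r$-tuple exists, then $\Sigma_P^r$ contains a nonempty open set of rigid tuples.}\tag{6}$$
By the criterion of Section 6.7, a rigid tuple in $\Sigma_{P_0}^r$ makes the local family $r$-tangent, so that $m^*\le r$.

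*Proof of i.* We use Theorem 1.1 of Brambilla and Ottaviani (2011), which extends the theorem of Alexander and Hirschowitz (1995).

> Take general points $x_k\in\mathbb C^n$ and general linear subspaces $E_k\subset\mathbb C^n$. On polynomials of degree at most $D\ne2$, the conditions $Q(x_k)=0$ and $dQ(x_k)|_{E_k}=0$ have rank $\min\{\sum_k(1+\dim E_k),\binom{D+n}n\}$, with five exceptions. In each exception, at least five of the $E_k$ equal $\mathbb C^n$. Those in which all $E_k$ equal $\mathbb C^n$ have $(n,D,\text{number of points})$ equal to $(2,4,5)$, $(3,4,9)$, $(4,3,7)$ or $(4,4,14)$.

Put $r=\lceil q/d\rceil$. Choose general $x_k$ and $E_k$ in $\mathbb C^d$, for $k\le r$, with $\dim E_k\le d-1$ and $\sum_k(1+\dim E_k)=q$. The solutions form a line $\mathbb CP$.

If $dP(x_k)$ were zero, $P$ would solve the system in which this $E_k$ is replaced by $\mathbb C^d$. That system is general, is not exceptional, and has at least $q+1$ conditions, which would force $P=0$. So each $x_k$ is a regular zero of $P$, and its tangent plane contains $E_k$. The tangency conditions at $x_1,\dots,x_r$ therefore have rank $q$.

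By the implicit function theorem, every nearby complex polynomial has nearby regular zeros at which this rank is still $q$. The polynomials admitting such a tuple form a constructible set, by Chevalley's theorem. This set has nonempty interior, so it contains a nonempty Zariski open set. Since $d\ge2$, we may shrink the latter so that all its members are irreducible of degree $D$.

A real $P_0$ in this open set that changes sign in the interior of $\mathcal X$ is reduced. Then (6) gives $m^*\le r$, and Theorem 3.1.i gives $m^*\ge r$.

*Proof of ii.* Write $P_0(x)=\hat x^\top M_0\hat x$ with $\hat x=(1,x)$. This polynomial is irreducible, because $M_0$ has rank at least three. By Zariski density, we can successively choose $x_1,\dots,x_{d+1}\in\Sigma_{P_0}$ such that the $\hat x_k$ form a basis and $\hat x_l^\top M_0\hat x_k\ne0$ for $k\ne l$.

If the quadric with symmetric matrix $M$ is tangent at these points, then $M\hat x_k=c_kM_0\hat x_k$ for some scalars $c_k$. By symmetry, $(c_k-c_l)\,\hat x_l^\top M_0\hat x_k=0$. So all the $c_k$ are equal and $M$ is a multiple of $M_0$. The tuple is rigid, and $m^*\le d+1$.

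For the converse, equip the symmetric matrices with the trace inner product. We take $M_0^\perp$ as the complement, since different complements give the same sets near $\gamma_{P_0}$. Let $\Lambda$ be the constant coefficient operator with $\Lambda e^{\langle\Xi,\cdot\rangle}=(\det\Xi)\,e^{\langle\Xi,\cdot\rangle}$, and let $\varphi$ be smooth and supported near $M_0$.

The Fourier transform of $\Lambda\varphi$ vanishes on singular matrices, and so on the span of any $d$ matrices $\hat x_k\hat x_k^\top$. Hence the image of $\Lambda\varphi\,dM$ under $M\mapsto(\hat x_k^\top M\hat x_k)_{k\le d}$ is zero. Let $\mu$ be the image of $\Lambda\varphi\,dM$ under the projection $\pi(M)=M|M_0|^2/\langle M_0,M\rangle$. This projection does not change the excursion set, so $T_d(\mu)=0$.

It remains to choose $\varphi$ so that $\mu\ne0$. In an orthonormal eigenbasis of $M_0$, put $\Xi=M_0^{-1}\operatorname{diag}(1,\dots,1,-d)$. This matrix is invertible and orthogonal to $M_0$. The function $\psi=\langle\Xi,\pi(\cdot)\rangle$ vanishes at $M_0$ and has gradient $\Xi$ there. For large $\omega$,
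$$(\Lambda e^{i\omega\psi})(M_0)=(i\omega)^{d+1}\det\Xi+O(\omega^d)\ne0.$$
Integrating by parts, some $\varphi$ satisfies $\int e^{i\omega\psi}\Lambda\varphi\ne0$. Since $\psi$ factors through $\pi$, this gives $\mu\ne0$. ∎

### 6.9 Proof of Theorem 4.2

The class $\mathcal P_D$ contains the local families of Theorem 4.1, so Theorem 3.1.i gives the lower bound.

For the upper bound, we index $\mathcal P_D$ by the reduced polynomials of norm one, including the two constants. They form a semialgebraic set. Every member of $\mathcal P_D$ arises in this way, after removing squares and factors of constant sign. It arises only once, because any polynomial defining $\gamma_P$ vanishes on $\Sigma_P$ and is therefore divisible by $P$.

*Step 1: a uniform bound on rigid tuples.* Let $r_i$ be the least number of general points of $\mathbb C^{d-1}$ at which no nonzero polynomial of degree at most $i$ vanishes together with its gradient. This sequence is nondecreasing, with $r_1=1$ and $r_2=d$. For $i\ge3$, the theorem quoted in Section 6.8 gives $r_i=\lceil\binom{i+d-1}i/d\rceil$, except that one more point is needed for at most two values of $i$. Therefore
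$$r:=\sum_{i=1}^Dr_i\le\frac qd+D+\frac{d-1}2 .\tag{7}$$

We claim that every reduced $P$ of degree $e\in[1,D]$ has a rigid $r$-tuple. After a linear change of coordinates and a scaling, $P(y,t)$ is monic of degree $e$ in $t$. Since $P$ is squarefree, $V_P$ has $e$ distinct smooth branches above a general $y$. Take general points $y_1,y_2,\dots$, and select above $y_l$ exactly $\#\{i\le e:r_i\ge l\}$ points of $V_P$. This selects $\sum_{i\le e}r_i\le r$ points in total.

Let $Q$ have degree at most $e$ and be tangent at all the selected points. After subtracting a multiple of $P$, we have $Q=\sum_{i=1}^et^{e-i}Q_i(y)$ with $\deg Q_i\le i$. Suppose that $Q_1=\dots=Q_{i-1}=0$. For each $l\le r_i$, the polynomial $Q$ is $O(|y-y_l|^2)$ on at least $e-i+1$ branches. Inverting a Vandermonde matrix gives $Q_i(y)=O(|y-y_l|^2)$ for these $l$, and hence $Q_i=0$. By induction $Q=0$. Adding points preserves rigidity, so the claim holds.

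*Step 2: from $2r+1$ probes to $r$ tangent planes.* Suppose that $T_{2r+1}(\mu)=0$. By (7), it suffices to prove that $\mu=0$. Below, the functions $\phi$ and $\phi_k$ are continuous, with compact support in the interior of $\mathcal X$. Let $w(P)$ be either $1$ or $\int_{\gamma_P}\phi_0$. For small vectors $h_k$,
$$\int w(P)\prod_{k=1}^r\Big(\int\phi_k(x)\,\big|\mathbf 1_{\gamma_P}(x+h_k)-\mathbf 1_{\gamma_P}(x)\big|\,dx\Big)d\mu(P)=0.\tag{8}$$
This holds for almost all $(h_k)$ by assumption, and for all of them by continuity of translations in $L^1$.

Let $\nu$ be a unit normal to $\Sigma_P$. The indicator of $\gamma_P$ jumps at most $D$ times on a line. Integrating along lines parallel to a unit vector $\omega$, the area formula gives
$$\lim_{s\downarrow0}\frac1s\int\phi(x)\,\big|\mathbf 1_{\gamma_P}(x+s\omega)-\mathbf 1_{\gamma_P}(x)\big|\,dx=\int_{\Sigma_P}\phi\,|\omega\cdot\nu|\,d\mathcal H^{d-1}.$$
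This is a local form of the derivative of the covariogram (see Galerne 2011). The same argument bounds the quotients, and the area of $\Sigma_P$, uniformly in $P$. We may thus put $h_k=s\omega_k$ in (8), divide by $s^r$, and pass to the limit.

The functions $\nu\mapsto|\omega\cdot\nu|$ span a dense subspace of the even continuous functions on the sphere, by injectivity of the cosine transform on even measures (Schneider 2014, Section 3.5). Let $S_P$ be the image of the area measure of $\Sigma_P$ under the map sending $x$ to the pair formed by $x$ and its tangent plane. We have shown that
$$\int w(P)\,S_P^{\otimes r}\,d\mu(P)=0\tag{9}$$
as a measure on $r$-tuples of pointed planes.

*Step 3: descending induction on the degree.* Suppose that $\mu$ is carried by polynomials of degree at most $e$, where $1\le e\le D$. Let $\mathcal A$ be the Borel set of $r$-tuples of pointed planes whose tangent polynomials of degree at most $e$ form a line spanned by a polynomial of degree exactly $e$. Let $\Pi$ map such a tuple to that line.

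If $\deg P<e$, then $S_P^{\otimes r}(\mathcal A)=0$. If $\deg P=e$, then $a(P):=S_P^{\otimes r}(\mathcal A)$ is positive by Step 1 and (6), and $\Pi=\mathbb RP$ almost everywhere on $\mathcal A$ for this measure. Evaluating (9) on $\Pi^{-1}(B)$ gives, for every Borel set $B$ of lines,
$$\int_{\{\deg P=e,\ \mathbb RP\in B\}}w(P)\,a(P)\,d\mu(P)=0 .$$

Each line concerned contains exactly two parameters, $P$ and $-P$. Choose one of them measurably, and view the degree $e$ part of $a\mu$ as a pair $(\mu',\mu'')$ of measures on lines. The choice $w=1$ gives $\mu''=-\mu'$. The other choices give $(w(P)-w(-P))\,\mu'=0$. The sets $\gamma_P$ and $\gamma_{-P}$ are complementary, so a fixed countable collection of functions $\phi_0$ separates them for every $P$. Hence $\mu'=0$, and $\mu$ vanishes in degree $e$.

By induction, $\mu$ is carried by the two sets $\emptyset$ and $\mathcal X$. One probe separates them, so $\mu=0$. ∎

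### 6.10 Proof of Proposition 4.1

The family is semialgebraic, and it is regular with $g=t-f$. Take every box equal to $\mathcal X$, and $r$ interior base points with distinct first coordinates. The derivatives $\partial_{y_j}f$ at these points determine $P_j$ for $j\ge2$. The values of $f$ and $\partial_{y_1}f$ then determine $P_1$ by Hermite interpolation. So the family is $r$-tangent. Theorems 3.1 and 3.2 give $m^*=r$, and a polynomial cost for $m\ge2r$.

Now let $m<2r$. Define $\xi\in\mathbb R^q$ by $\xi\cdot\theta=P_1(2)$. Let $\varphi\ge0$ be a nonzero smooth even function supported in $\Theta$, and put
$$d\mu_\omega=c_\omega\,\varphi(\theta)\sin(\omega\,\xi\cdot\theta)\,d\theta ,$$
with $c_\omega$ chosen so that $|\mu_\omega|(\Theta)=2$. This measure has total mass zero, and $c_\omega$ has a finite positive limit as $\omega\to\infty$. Testing against $\sin(\omega\,\xi\cdot\theta)/(\omega|\xi|)$ gives $W(\mu_\omega)\ge c/\omega$. By Lemmas 2.1 and 3.2, $\|\mu_\omega\|_{k_{set}}^2\ge c\,\omega^{-2/\alpha}$.

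Fix $m$ probes, with first coordinates $z_1,\dots,z_m\in[0,1]$. Let $v\in\mathbb R^q$ be the coefficient vector with $P_1(z)=\prod_k(z-z_k)$ and $P_j=0$ for $j\ge2$. This is allowed because $m<2r$. Translating $\theta$ along $v$ does not change the trace, while $|v|\le C$ and $\xi\cdot v\ge1$.

Integrating by parts $j$ times along $v$ gives $|\mu_\omega\{\gamma_\theta(\mathbf x)=e\}|\le C_j\omega^{-j}$, uniformly in the probes. Thus $T_m(\mu_\omega)\le C_j\omega^{-j}$. Lemma 2.2 yields $n_m(\varepsilon)\ge c_j\varepsilon^{-j\alpha/2}$ for every $j$ and all small $\varepsilon$. ∎

### 6.11 Proof of Proposition 4.2

The family is regular and analytic with $g=t-f$. The exponentials are linearly independent, so the values of $f$ at $q$ suitable interior points determine $\theta$. The family is therefore $q$-tangent.

Suppose that $T_1(\mu)=0$. By (2) and continuity, the image of $\mu$ under $\theta\mapsto\sum_i\theta_ie^{\kappa_iz}$ is zero for all $z\in(0,1)$. Its moment of order $j$ is
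$$\sum_{|\beta|=j}\frac{j!}{\beta!}\,e^{(\kappa\cdot\beta)z}\int\theta^\beta\,d\mu=0 .$$
The exponents $\kappa\cdot\beta$ are distinct, so all moments of $\mu$ vanish. Since $\mu$ has compact support, $\mu=0$. ∎
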